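# A SHORT PROOF OF THE ASYMPTOTIC BOUND FOR CONSTRAINED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

We give a self-contained proof of the error bound of Rodriguez Póo (1999, *Econometric Theory* 15, 114–138) for a smoothing spline shrunk toward a fitted parametric curve. We assume a regression function in a Sobolev space, a fixed design with a limiting distribution, i.i.d. errors with finite variance, nonrandom penalties, and a regular, identified parametric family that may be misspecified. The proof uses one device twice: the errors are projected on a space that contains the relevant Taylor polynomials. It needs no eigenvalues, reproducing kernels, entropy bounds, or preliminary consistency result. The specification error appears with coefficient $1+\eta$ for any $\eta>0$, and we show that the printed coefficient 1 cannot be taken literally. We also deduce the rates of convergence, with a corrected penalty sequence in the parametric case.

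## 1. INTRODUCTION

This paper concerns the accuracy of a smoothing spline that is also penalized for its distance from a fitted parametric curve. The estimator is due to Rodriguez Póo (1999), hereafter RP. The main result there, Theorem 3.1, bounds the average squared error by a weighted sum of a nonparametric and a parametric error, and the rates of convergence follow from it.

RP expresses the estimator through the spline smoothing matrix and then calls on three results. These are the eigenvalue asymptotics of Speckman (1985), which presuppose a design density; a bias lemma of Craven and Wahba (1979); and a root-$n$ rate for nonlinear least squares. The last is stated without proof. For a correct model it comes from the classical sequence of a uniform law of large numbers, consistency, and an expansion of the score (see Jennrich, 1969; Malinvaud, 1970). For an incorrect model it can fail under RP's assumptions.

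The spline part can be treated in other ways. Van de Geer (1990) uses metric entropy and sub-Gaussian errors. The simplest treatment we know, and the closest to ours, is that of Eggermont and LaRiccia (2006, Sects. 2, 4, and 5; 2009). They combine three steps: the first-order condition, a reproducing kernel bound for the noise in an integral norm, and a comparison of that norm with the empirical one. The comparison requires a regular design. The recent analysis of a related two-stage estimator by Zhu and Xiong (2026) also uses a norm comparison, together with eigenvalue decay and a score expansion.

We borrow the first step of Eggermont and LaRiccia and replace the other two by a single second-moment calculation in the empirical norm, valid for every design. We project the errors on piecewise polynomials, so that the unprojected part meets only a Taylor remainder. The same identity, with Taylor polynomials in the parameter, replaces the asymptotic theory of nonlinear least squares. The ingredients have precedents. Piecewise polynomial approximation of Sobolev classes is classical (Birman and Solomjak, 1967), and the splitting of a random linear form into a low-dimensional part and a tail is familiar from kernel methods, where it is done in an eigenbasis (Mendelson, 2002).

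Section 2 fixes the model and Section 3 states the results. Section 4 shows why certain statements in RP must be adjusted, and Section 5 concludes. The whole proof of the main theorem is in Appendix A, which uses none of the works just cited.

## 2. STATISTICAL MODEL AND ESTIMATION PROCEDURE

The data are

$$y_i=m(x_i)+\epsilon_i\qquad(i=1,\dots,n),$$

with nonrandom $x_i\in[0,1]$ that may depend on $n$. The parametric curves are $g_\theta=g(\cdot\,;\theta)$, $\theta\in\Theta$. We write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$, where a function stands for its vector of values at the design points. This is the normalization of RP's equation (27). The norm of $L_2[0,1]$ is $\|\cdot\|$.

For an integer $\nu\ge1$, let $W$ be the space of functions $f$ on $[0,1]$ with $f,\dots,f^{(\nu-1)}$ absolutely continuous and $\|f^{(\nu)}\|<\infty$. The assumptions are numbered as in RP.

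**A.1.** The $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

**A.2.** $m\in W$.

**A.3.** The function $g$ and its first and second partial derivatives in $\theta$ are continuous on $[0,1]\times\Theta$.

**A.4.** The set $\Theta\subset\mathbb R^p$ is compact.

**A.5.** The empirical distribution of the design converges weakly to a distribution $F$.

**A.6.** A minimizer $\theta_n$ of $\|m-g_\theta\|_n$ converges to an interior point $\theta_0$ of $\Theta$. If $g_\theta=g_{\theta_0}$ $F$-almost everywhere, then $\theta=\theta_0$.

**A.7.** The matrix $\int\nabla g_{\theta_0}\nabla g_{\theta_0}^T\,dF$ is nonsingular, where $\nabla$ is the gradient in $\theta$.

RP assumes in addition ten moments for the errors and smoothness of $g$ in $x$. It uses one symbol for $\theta_n$ and $\theta_0$, which is the case of a constant sequence in A.6. Its identification condition does not say where the two curves are to agree. We take the usual reading, $F$-almost everywhere, which is the same as everywhere when $F$ has support $[0,1]$. Without full support, the other reading makes the theorem false (Example 4).

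The specification error is $\delta_n=\|m-g_{\theta_n}\|_n^2$. Let $\hat\theta$ be a measurable minimizer of $\|y-g_\theta\|_n$, and put $\hat g=g_{\hat\theta}$. Given nonrandom sequences $\lambda_1>0$ and $\lambda_2\ge0$, the constrained smoothing spline $\hat m$ minimizes

$$\|y-f\|_n^2+\lambda_1\|f^{(\nu)}\|^2+\lambda_2\|f-\hat g\|_n^2\tag{1}$$

over $f\in W$. Set

$$a=\frac1{1+\lambda_2},\qquad b=\frac{\lambda_2}{1+\lambda_2},\qquad\lambda=\frac{\lambda_1}{1+\lambda_2}.$$

The derivative of (1) at $\hat m$ vanishes in every direction, so

$$\langle\hat m-ay-b\hat g,\,u\rangle_n+\lambda\int_0^1\hat m^{(\nu)}u^{(\nu)}=0\qquad(u\in W).\tag{2}$$

This is the only property of $\hat m$ used to prove the theorems.

## 3. ASYMPTOTIC PROPERTIES

The loss is $L_n=\|\hat m-m\|_n^2$. An inequality $X_n\le Y_n+O_p(r_n)$ means that the positive part of $X_n-Y_n$ is $O_p(r_n)$. We write $r_n\asymp s_n$ if $r_n/s_n$ is bounded away from zero and infinity.

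**THEOREM 3.1 (Asymptotic bounds).** *Suppose that A.1–A.7 hold and $\lambda\le1$. For every fixed $\eta>0$,*

$$L_n\le a^2\Big[O(\lambda)+O_p\big(n^{-1}\lambda^{-1/(2\nu)}\big)\Big]+b^2\Big[O(\lambda)+O_p(n^{-1})+(1+\eta)\delta_n\Big].\tag{3}$$

*If, in addition, every $g_\theta$ is in $W$ and $\sup_\theta\|g_\theta^{(\nu)}\|<\infty$, then*

$$L_n\ge(1-\eta)b^2\delta_n-O(\lambda)-a^2O_p\big(n^{-1}\lambda^{-1/(2\nu)}\big).\tag{4}$$

*The $O$ and $O_p$ terms may depend on $\eta$.*

Inequality (3) is RP's Theorem 3.1, without the requirements $\lambda\to0$ and $n\lambda\to\infty$. RP displays $\delta_n$ with no constant, although the proof there introduces a factor of 2 in its equation (B.2). A constant has to be understood, because (3) is false for $\eta=0$ (Example 1). Thus (3) gives the bound with every coefficient for which it holds in general.

The extra condition for (4) follows from RP's smoothness assumption on $g$ in $x$, taken at order $\nu$. The two inequalities together show that $b^2\delta_n$ is the actual cost of shrinking toward a wrong model.

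**THEOREM 3.2 (Rates of convergence).** *Suppose that A.1–A.7 hold and $\lambda_1\asymp n^{-2\nu/(2\nu+1)}$.*

(i) *If $\lambda_2=O(n^{-\nu/(2\nu+1)})$, then $L_n=O_p(n^{-2\nu/(2\nu+1)})$.*

(ii) *If $\delta_n=0$ and $\lambda_2\ge c\,n^{1/(2\nu+1)}$ for some $c>0$, then $L_n=O_p(n^{-1})$.*

Part (i) is as in RP. For part (ii), RP takes $\lambda_2$ of order $n^{1/(2(2\nu+1))}$, which is in general too small (Example 2).

## 4. COUNTEREXAMPLES

These examples account for the differences from RP and play no part in the proofs. The errors are standard normal throughout. In Examples 1–3, $x_i=(i-\frac12)/n$ and $\Theta=[-1,1]$, and all of RP's assumptions hold with $\theta_n=\theta_0=0$. On this design the functions $1$ and $\sqrt2\cos(\pi jx)$, $1\le j<n$, give orthonormal vectors $\phi_0,\dots,\phi_{n-1}$. The variables $\xi_j=\langle\epsilon,\phi_j\rangle_n$ are independent $N(0,1/n)$.

**Example 1 (The coefficient of $\delta_n$).** Take $\nu=2$, $m(x)=x-\frac12$, $g_\theta=\theta$, $\lambda_2=1$, and $\lambda=n^{-4/5}$. Then $\delta_n=\|m\|_n^2\to1/12$, and $\zeta=\langle\epsilon,m\rangle_n$ is $N(0,\delta_n/n)$. Equation (2) with $u=m$ gives $\langle\hat m-m,m\rangle_n=(\zeta-\delta_n)/2$. By the Cauchy–Schwarz inequality,

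$$L_n\ge\frac{(\delta_n-\zeta)^2}{4\delta_n}\ge\frac{\delta_n}4-\frac\zeta2 .$$

This contradicts $L_n\le\delta_n/4+O_p(n^{-4/5})$, which is (3) with $\eta=0$.

**Example 2 (The penalty for the parametric rate).** Take $\nu=1$, $m=0$, $g_\theta=\theta$, and RP's sequences $\lambda_1=n^{-2/3}$ and $\lambda_2=n^{1/6}$. For given values at the design points, the least value of $\|f'\|^2$ is $n\sum_i(f(x_{i+1})-f(x_i))^2$. This form is diagonal in the basis $(\phi_j)$, with entries $4n^2\sin^2(\pi j/(2n))\le\pi^2j^2$. Hence

$$|\langle\hat m,\phi_j\rangle_n|\ge\frac{a|\xi_j|}{1+\pi^2\lambda j^2}\qquad(1\le j<n).$$

Summing squares over $j\le\ell=\lfloor\lambda^{-1/2}\rfloor$ gives $nL_n\ge(1+\pi^2)^{-2}a^2\chi^2_\ell$. Because $a^2\ell\asymp n^{1/12}$, we have $nL_n\to\infty$ in probability.

**Example 3 (Least squares under misspecification).** RP's equation (B.4) asserts that $\|\hat g-g_{\theta_0}\|_n^2=O_p(n^{-1})$. Take $g_\theta=\theta+\theta^2\phi_1$ and $m=\phi_1/2$, so that $\|m-g_\theta\|_n^2=\frac14+\theta^4$. Then $\hat\theta$ minimizes $\theta^4-2\theta\xi_0-2\theta^2\xi_1$. The assertion would give $\hat\theta=O_p(n^{-1/2})$. The first-order condition would then give $\xi_0=2\hat\theta^3-2\hat\theta\xi_1=O_p(n^{-1})$, which is false. For this reason our proof bounds $\|\hat g-m\|_n$ instead.

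**Example 4 (Identification only outside the support of $F$).** Take $\nu=1$, $m=0$, $x_i=(i-\frac12)/(2n)$, $\Theta=[-1,2]$, and

$$g(x;\theta)=\theta\,(x-\tfrac12)_++\sum_{j\ge0}w_j(\theta)\cos(2\pi jx).$$

Here $w_0$ is smooth, is supported in $[-\frac12,\frac12]$, and equals $\theta$ near 0. For $j\ge1$, $w_j$ is a fixed smooth bump rescaled to have height $j^{-5}$ and support $[1+\frac1{j+1},1+\frac1j]$. Since $w_j''=O(1/j)$, A.3 holds, and $\partial g/\partial x$ is bounded. The other assumptions hold with $\theta_n=\theta_0=0$, except that $\theta_0$ is identified only by equality on all of $[0,1]$.

On this design every $g_\theta$ is a multiple of one of the vectors $\phi_j$. The family includes $t\phi_j$ whenever $1\le j\le n^{1/20}$ and $0\le t\le n^{-1/4}/2$. Put $M=\max_{j<n}|\xi_j|$ and $M'=\max_{1\le j\le n^{1/20}}\xi_j$, both of exact order $(\log n/n)^{1/2}$ in probability. With probability tending to one we may compare $\hat g$ with $M'\phi_j$, where $j$ attains $M'$, and obtain

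$$M'^2\le2\langle\epsilon,\hat g\rangle_n-\|\hat g\|_n^2\le2M\|\hat g\|_n .$$

So $\|\hat g\|_n^2$ is at least of order $\log n/n$. With $\lambda_2=n$ and $\lambda=(\log n)^{1/2}/n$, the same is true of $L_n$ by inequality (10) below, which does not use A.6. Yet (3) would give $L_n=O_p(\lambda)$.

## 5. CONCLUSION

The error bound for the constrained smoothing spline follows from the first-order condition, an orthogonal projection, and Taylor's formula. The nonparametric part puts no condition on the design points in $[0,1]$. Their limiting distribution serves only to identify the parameter. We have considered nonrandom penalties only, and we make no claim about RP's results on limiting distributions or cross validation.

## APPENDIX A: PROOF OF THEOREM 3.1

Let $P$ be the orthogonal projection on a nonrandom subspace $V\subset\mathbb R^n$. For all $u\in\mathbb R^n$ and $q\in V$,

$$\langle\epsilon,u\rangle_n=\langle P\epsilon,u\rangle_n+\langle\epsilon-P\epsilon,u-q\rangle_n,\qquad E\|P\epsilon\|_n^2=\frac{\sigma^2\dim V}n.\tag{5}$$

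We apply (5) once in each of two lemmas. For $u\in W$ write $\|u\|_\lambda^2=\|u\|_n^2+\lambda\|u^{(\nu)}\|^2$.

**LEMMA 1.** *Assume A.1 and let $k=\lceil\lambda^{-1/(2\nu)}\rceil$. There is a random variable $Z\ge0$ with $EZ^2\le(\nu+1)\sigma^2k/n$ such that $\langle\epsilon,u\rangle_n\le Z\|u\|_\lambda$ for all $u\in W$.*

**Proof.** Partition $[0,1]$ into $k$ intervals of length $1/k$, and let $t_i$ be the left endpoint of the one containing $x_i$. Let $V$ consist of the functions that are polynomials of degree less than $\nu$ on each interval, so $\dim V\le\nu k$. For $u\in W$, Taylor's formula on each interval gives $q\in V$ with

$$u(x_i)-q(x_i)=\int_0^1K_i(t)u^{(\nu)}(t)\,dt,\qquad K_i(t)=\frac{(x_i-t)^{\nu-1}}{(\nu-1)!}\,1\{t_i\le t\le x_i\}.$$

Note that $\|K_i\|^2\le k^{1-2\nu}\le\lambda k$. Put $K(t)=(K_i(t))_{i\le n}$ and $S(t)=\langle\epsilon-P\epsilon,K(t)\rangle_n$. By (5) and the Cauchy–Schwarz inequality,

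$$\langle\epsilon,u\rangle_n=\langle P\epsilon,u\rangle_n+\int_0^1S\,u^{(\nu)}\le Z\|u\|_\lambda,\qquad\text{where }Z^2=\|P\epsilon\|_n^2+\lambda^{-1}\|S\|^2 .$$

Finally, $ES(t)^2=\sigma^2n^{-1}\|(I-P)K(t)\|_n^2\le\sigma^2n^{-1}\|K(t)\|_n^2$. Integrating gives $E\|S\|^2\le\sigma^2\lambda k/n$, and (5) gives $E\|P\epsilon\|_n^2\le\sigma^2\nu k/n$. ∎

**LEMMA 2.** *Assume A.1 and A.3–A.7. For every fixed $\kappa>1$,*

$$\|\hat g-m\|_n\le\kappa\,\delta_n^{1/2}+O_p(n^{-1/2}).$$

**Proof.** Write $v_\theta=g_\theta-g_{\theta_n}$. We begin with the usual consequence of identification: for some $c>0$ and all large $n$,

$$\|v_\theta\|_n\ge c\,|\theta-\theta_n|\qquad(\theta\in\Theta).\tag{6}$$

Otherwise, along a subsequence, there are $\theta_n'\ne\theta_n$ for which $\psi_n=v_{\theta_n'}/|\theta_n'-\theta_n|$ satisfies $\|\psi_n\|_n\to0$. By compactness we may suppose that $\theta_n'\to\theta'$ and that $(\theta_n'-\theta_n)/|\theta_n'-\theta_n|$ tends to a unit vector $e$. By A.3, $\psi_n$ converges uniformly to a continuous function $\psi$. This is $(g_{\theta'}-g_{\theta_0})/|\theta'-\theta_0|$ if $\theta'\neq\theta_0$ and, by the mean value theorem, $e^T\nabla g_{\theta_0}$ if $\theta'=\theta_0$. Then A.5 gives $\int\psi^2dF=0$, contradicting A.6 in the first case and A.7 in the second.

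Next we choose $V$. Fix $\gamma>0$. The second derivatives of $g$ in $\theta$ are uniformly continuous and $\theta_0$ is interior, so there is $\rho>0$ with the following property. For large $n$ and $|\theta-\theta_n|\le\rho$, the function $v_\theta$ is within $\gamma c^2|\theta-\theta_n|^2$ of its second-order Taylor polynomial at $\theta_n$, uniformly in $x$. By compactness, finitely many fixed curves approximate every $g_\theta$ uniformly within $\gamma c^2\rho^2$.

Let $V$ be spanned by these curves, by $g_{\theta_n}$, and by the first and second $\theta$-derivatives of $g$ at $\theta_n$. This space is nonrandom and its dimension is bounded in $n$. Use the Taylor polynomial if $|\theta-\theta_n|\le\rho$, and an approximating curve minus $g_{\theta_n}$ otherwise. In view of (6), we obtain for every $\theta\in\Theta$ some $q\in V$ with

$$\|v_\theta-q\|_n\le\gamma c^2|\theta-\theta_n|^2\le\gamma\|v_\theta\|_n^2.\tag{7}$$

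Now put $D=\|\hat g-m\|_n$ and $d=\delta_n^{1/2}$, so that $\|v_{\hat\theta}\|_n\le D+d$. Expanding $\|y-\hat g\|_n^2\le\|y-g_{\theta_n}\|_n^2$ and applying (5) and (7),

$$D^2-d^2\le2\langle\epsilon,v_{\hat\theta}\rangle_n\le2\|P\epsilon\|_n(D+d)+2\gamma\|\epsilon\|_n(D+d)^2 .$$

By the law of large numbers, $\|\epsilon\|_n\le2\sigma$ with probability tending to one. On that event, division by $D+d$ gives

$$(1-4\gamma\sigma)D\le(1+4\gamma\sigma)d+2\|P\epsilon\|_n,$$

which also holds if $D+d=0$. By (5), $\|P\epsilon\|_n=O_p(n^{-1/2})$. The lemma follows on taking $\gamma$ small enough. ∎

We now prove the theorem. Let $f\in W$ and take $u=\hat m-f$ in (2). This gives

$$\|u\|_\lambda^2=a\langle\epsilon,u\rangle_n+\langle am+b\hat g-f,u\rangle_n-\lambda\int_0^1f^{(\nu)}u^{(\nu)} .$$

Bound the first term by Lemma 1 and the other two by the Cauchy–Schwarz inequality, and cancel $\|u\|_\lambda$:

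$$\|\hat m-f\|_n\le aZ+\|am+b\hat g-f\|_n+\lambda^{1/2}\|f^{(\nu)}\|.\tag{8}$$

Take $f=m$ and apply Lemma 2 with $\kappa^3=1+\eta$. Since $a+b=1$,

$$L_n^{1/2}\le\kappa b\,\delta_n^{1/2}+\Big[aZ+b\,O_p(n^{-1/2})+\lambda^{1/2}\|m^{(\nu)}\|\Big].\tag{9}$$

Square (9), using $(s+t)^2\le\kappa s^2+\kappa t^2/(\kappa-1)$. We have $Z^2=O_p(n^{-1}\lambda^{-1/(2\nu)})$ because $\lambda\le1$, and also $\lambda\le2(a^2+b^2)\lambda$. This proves (3).

For the lower bound, take $f=am+b\hat g$ in (8). The triangle inequality gives

$$b\|\hat g-m\|_n\le L_n^{1/2}+aZ+O(\lambda^{1/2}).\tag{10}$$

The left side is at least $b\,\delta_n^{1/2}$. Squaring in the same way proves (4). ∎

## APPENDIX B: PROOF OF THEOREM 3.2

In case (i), $\lambda\asymp\lambda_1$, $b^2\le\lambda_2^2$, and $\delta_n$ is bounded. Every term of (3) is therefore $O_p(n^{-2\nu/(2\nu+1)})$.

In case (ii), $a=O(n^{-1/(2\nu+1)})$. Hence $\lambda=a\lambda_1=O(n^{-1})$ and $a^2\lambda^{-1/(2\nu)}\le a\lambda_1^{-1/(2\nu)}=O(1)$. Because $\delta_n=0$, every term of (3) is $O_p(n^{-1})$. ∎
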